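# On the Value of Mask Refreshes in Sparse Adaptation: Sharp Low-Density Limits for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse fine-tuning uses dense gradients to choose a few trainable coordinates, either once or repeatedly. We determine what each refresh of the mask is worth when the coordinates have i.i.d. Gaussian features that are independent of the task. A method may activate $K$ of $d$ coordinates in $T$ rounds and train them with arbitrary real values, where $T\le\log(d/K)$ and $K\ge T^2\log d$. For every Lipschitz loss, convex or not, and every prescribed update norm, the best attainable loss is the value of an explicit $T$-step control problem. The error vanishes as $K/d\to0$, relative to the gain available for a linear loss with the same Lipschitz constant. This value is attained by $T$ top-$k$ sign steps, and it approaches the best-subset optimum at rate $1/T$.

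Two explicit laws follow for $m$ isotropic examples and fixed $T$, when $B=\log(d/m)\to\infty$ and $\log d\le m^{1/4}$. Reaching relative squared error $D$ takes asymptotically $mT(D^{-1/T}-1)/(2B)$ coordinates, and full-batch DynSignSparseSGD with geometric step decay is optimal. Interpolating binary labels takes asymptotically $(m/B)\log^{(T)}B$ coordinates, where $\log^{(T)}$ is the iterated logarithm.

## 1 Introduction

A pretrained model can often be adapted by changing very few of its parameters. Gradient magnitude is a common way to choose them. SAFT (Nguyen et al. 2024) selects a mask once. Mrabah et al. (2026) combine selection with sign updates and compare a fixed mask, SignSparseSGD, with a mask recomputed at every step, DynSignSparseSGD. The dynamic variant is more accurate on average in their few-shot experiments.

Their analysis bounds the gradient mass missed by a given mask. It does not say how well a mask can be chosen. A static method might catch up through a better selection score or a stronger optimizer. Conversely, discarding magnitudes might leave both variants far from the best sparse update. We therefore ask: with $K$ trainable coordinates and $T$ opportunities to select them, what is the smallest attainable loss, and do gradient signs attain it?

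We answer this question for Gaussian features at low density. Selecting $k$ coordinates moves the output by Gaussian noise together with a drift. The method controls the drift, whose length is about $\sqrt{2k\log(d/K)}$ in units of the noise standard deviation. It learns the noise only after selecting. Retraining the active weights has too few degrees of freedom to cancel much of that noise, whereas a further selection can. Each refresh thus supplies one step of feedback.

**Contributions.** **(1)** For every Lipschitz loss and prescribed update norm, we characterize the optimal $T$-refresh loss up to an explicit error that does not depend on the output dimension. The lower bound permits unlimited training on active coordinates, while the upper bound uses only $T$ sign steps (Theorem 1). **(2)** Up to the same error, the best-subset optimum is a quantile of the loss under a dense random perturbation, and $T$ refreshes approach it at rate $1/T$ (Theorem 2). **(3)** For isotropic features, we obtain the sharp low-density trade-off at every fixed $T$ for least squares and binary interpolation (Theorems 3 and 4). For interpolation, $\log^*B\pm O(1)$ refreshes are necessary and sufficient to reach the optimal order of sparsity. Conditions (1) and (4) below give the parameter ranges.

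## 2 Related Work

**Sparse and subspace adaptation.** Gradient-based regrowth also appears in sparse training (Evci et al. 2020). Li et al. (2018) train in random subspaces, and Larsen et al. (2022) relate the required dimension to Gaussian width. This corresponds to a mask chosen without gradients. Such a mask interpolates two labels per coordinate (Cover 1965). Xu, Ohzeki, and Kabashima (2025) use the replica method to study the gain from unrestricted variable selection. We study the range between no selection and unrestricted selection.

**Greedy coding and sign-based search.** The closest result is due to Venkataramanan, Sarkar, and Tatikonda (2014). Their encoder picks one Gaussian column per block, with geometrically decreasing coefficients, and attains the Gaussian distortion–rate function. This is the large-$T$ endpoint of our least-squares law, and Lemma 4 is a top-$k$ version of their basic step. Ohayon et al. (2025) use related inner-product selection in diffusion models. Our interpolation method follows the multistage correction idea of Kim and Roche (1998). These works do not give lower bounds for a limited number of selections.

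**Limits of iterative methods.** Gaussian conditioning underlies lower bounds for first-order estimation (Celentano, Montanari, and Wu 2020). Stochastic control describes distributions attainable by dense iterative algorithms (Montanari and Zhou 2024). Our lower bound must also handle arbitrary retraining after the last selection. Iterated-logarithm trade-offs are known in communication complexity (Sağlam and Tardos 2013), although we use no reduction to that setting.

## 3 Proposed Refresh Model and Sign-Sparse Method

**Setup and notation.** An update $w\in\mathbb R^d$ has loss $L(\Phi w)$. The matrix $\Phi\in\mathbb R^{m\times d}$ has independent standard Gaussian entries and columns $\phi_i$. The function $L:\mathbb R^m\to\mathbb R$ is $G$-Lipschitz and does not depend on $\Phi$. Dense gradients have the form $\Phi^\top u$.

This model covers linear adaptation with i.i.d. Gaussian feature columns of any covariance, since the covariance and pretrained outputs can be absorbed into $L$. It also covers a nonlinear network with a Lipschitz loss whose parameters are written as $\Theta_0+\Phi w$.

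We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $Z$ for a standard Gaussian vector. The letter $C$ denotes absolute constants. With $b_0$ a sufficiently large absolute constant, we assume
$$
b:=\log(d/K)\ge b_0,\qquad 1\le T\le b,\qquad K\ge T^2\log d. \tag{1}
$$

**Static versus dynamic support.** A *$T$-refresh method with budget $K$* knows $L$ and may be randomized. In each round $t=1,\dots,T$, it does the following.

1. It submits a batch of at most $K/T^2$ vectors $u$ and observes each $\Phi^\top u$.
2. It activates a set $S_t$ of new coordinates and observes their complete columns.

All choices may depend on earlier observations. The sizes satisfy $\sum_t|S_t|\le K$, and the output is any vector supported on $\bigcup_tS_t$. Thus computation on active coordinates is free. SAFT and SignSparseSGD have $T=1$ however long they train, and $T$ iterations of DynSignSparseSGD use $T$ refreshes.

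**Step I: choice of direction.** A *schedule* is a pair $s,r\in[0,\infty)^T$ of step norms and drift radii. Define
$$
U_T=L,\qquad U_{t-1}(x)=\min_{|a|\le r_t}\mathbb E\,U_t\big(x+s_t(a+Z)\big). \tag{2}
$$
Let $a_t(x)$ be a measurable minimizer and put $V(s,r)=U_0(0)$. For a fixed update norm $\sigma>0$, set
$$
V_T(R)=\min\{V(s,r):\ |s|=\sigma,\ |r|^2\le2R\}. \tag{3}
$$
The minimum exists because $V$ is continuous.

**Step II: blockwise sign update.** The direction is backpropagated, and its length determines how many coordinates are selected.

> **Algorithm 1: Scheduled sign-sparse descent**
>
> **Require:** a schedule attaining $V_T(Kb)$ and disjoint blocks $I_1,\dots,I_T$ of size $\lfloor d/T\rfloor$.
>
> Start from $w=0$. For $t=1,\dots,T$:
>
> 1. Set $a=a_t(\Phi w)$ and $e=a/|a|$, using any fixed unit vector if $a=0$.
> 2. Set $g=-\Phi^\top e$ and $k_t=1+\lfloor(1-T/K)|a|^2/(2b)\rfloor$.
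> 3. Let $S_t$ index the $k_t$ largest values of $|g_i|$ in $I_t$.
> 4. Set $w_i=-s_tk_t^{-1/2}\operatorname{sgn}(g_i)$ for $i\in S_t$.

**Optimizer state and scope.** The output has norm $\sigma$, and $\sum_tk_t\le K$. The direction depends only on $t$ and the current output, so no moment buffers are needed. Solving (2) may be expensive for a general loss. The directions in our two explicit examples are ordinary loss gradients.

## 4 Results and Discussion

**Main comparison.** Put $\mathcal E=G\sigma\sqrt{K\log b}$. Under (1), with high probability, a $T$-refresh method with output norm $\sigma$ has loss at least $V_T(Kb)-C\mathcal E$. Algorithm 1 has loss at most $V_T(Kb)+C\mathcal E$. For comparison, a linear loss has $V_T(Kb)=-G\sigma\sqrt{2Kb}$. The error is an $O(\sqrt{\log b/b})$ fraction of that scale.

The static value is
$$
V_1(Kb)=\min_{|a|^2\le2Kb}\mathbb E\,L\big(\sigma(a+Z)\big).
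$$
To the stated accuracy, unlimited training on a static mask achieves no more than one well-directed sign step.

**Effect of support refresh.** Define the quantile
$$
q(R)=\inf\{\ell:\ \mathbb P(L(\sigma Z)\le\ell)\ge e^{-R}\}.
$$
Even exhaustive search over $K$-sparse vectors of norm $\sigma$ cannot go below $q(Kb)-C\mathcal E$. Algorithm 1 comes within $C(\mathcal E+G\sigma\sqrt{Kb}/T)$ of this value. Hence $\lceil\sqrt b\rceil$ sign steps match best-subset selection up to $C\mathcal E$, provided (1) holds for that $T$.

**Explicit trade-offs.** The two examples use isotropic features, fixed targets, and unrestricted update norms. They concern any sequence with
$$
m\to\infty,\qquad B:=\log(d/m)\to\infty,\qquad\log d\le m^{1/4}. \tag{4}
$$
Let $\log^*B$ be the least $j$ with $\log^{(j)}B\le1$.

| Selection | Relative squared error $D\in(0,1)$ | Binary interpolation |
|---|---|---|
| Random mask (classical) | $(1-D)m$ | $m/2$ |
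| Static mask | $\frac m{2B}(D^{-1}-1)$ | $\frac mB\log B$ |
| Fixed $T$ | $\frac m{2B}T(D^{-1/T}-1)$ | $\frac mB\log^{(T)}B$ |
| Many refreshes | $\frac m{2B}\log(1/D)$, letting $T\to\infty$ last | $\Theta(m/B)$ at $T=\log^*B-1$ |

*Table 1: Required number of activated coordinates, to leading order under (4).*

For least squares, refreshes reduce the dependence on $1/D$ from linear to logarithmic. For interpolation, every additional refresh saves an unbounded factor as $B\to\infty$, for each fixed $T$.

**Limitations and practical recommendations.** Pretrained Jacobians in the standard basis need not be Gaussian or independent of the task. In particular, the model excludes a planted sparse signal. The errors decay slowly, so the formulas are not numerical predictions at density $0.1\%$. The budget counts every coordinate ever activated. The upper bounds assume exact access to $L$ and varying step sizes, and we make no claim about test accuracy. Within the model, the results favor several refreshes with decreasing steps over longer training on one mask.

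**Conclusion.** For Gaussian features at low density, the number of selection rounds determines the attainable loss. To the accuracy of Theorem 1, coordinate-specific update magnitudes add nothing to signs with one step size per round.

## References

- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities.* Oxford University Press.
- Celentano, M.; Montanari, A.; and Wu, Y. 2020. The estimation error of general first order methods. *COLT*.
- Cover, T. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*.
- Evci, U.; et al. 2020. Rigging the lottery: Making all tickets winners. *ICML*.
- Kim, J. H.; and Roche, J. 1998. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*
- Larsen, B.; Fort, S.; Becker, N.; and Ganguli, S. 2022. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*.
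- Li, C.; Farkhoor, H.; Liu, R.; and Yosinski, J. 2018. Measuring the intrinsic dimension of objective landscapes. *ICLR*.
- Montanari, A.; and Zhou, K. 2024. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint.
- Mrabah, N.; Ben Ayed, I.; Hosseini, M. S.; and Granger, E. 2026. On the few-shot adaptation of vision-language models: A few gradient signs are all you need. arXiv:2611.08800.
- Nguyen, B.; et al. 2024. SAFT: Towards out-of-distribution generalization in fine-tuning. *ECCV*.
- Ohayon, G.; Manor, H.; Michaeli, T.; and Elad, M. 2025. Compressed image generation with denoising diffusion codebook models. arXiv:2502.01189.
- Sağlam, M.; and Tardos, G. 2013. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*.
- Schechtman, G. 1989. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*.
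- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Thrampoulidis, C.; Oymak, S.; and Hassibi, B. 2015. Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Venkataramanan, R.; Sarkar, T.; and Tatikonda, S. 2014. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*.
- Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press.
- Xu, Y.; Ohzeki, M.; and Kabashima, Y. 2025. Storage capacity of perceptron with variable selection. arXiv:2512.01861.

# Supplementary Material

## A Gaussian Tools and Auxiliary Lemmas

### A.1 Standard facts

Let $Q$ be the standard normal upper tail and $\varphi$ its density. We use $Q(x)\ge\varphi(x+1)$ for $x\ge0$ and $Q(x)\ge\varphi(x)/(2x)$ for $x\ge1$. For F1–F4, see Boucheron, Lugosi, and Massart (2013) and Vershynin (2018).

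- **F1.** A $G$-Lipschitz function $f$ satisfies $\mathbb Ee^{u(f(Z)-\mathbb Ef(Z))}\le e^{u^2G^2/2}$ for all real $u$, and $\operatorname{Var}f(Z)\le G^2$.
- **F2.** A standard Gaussian $k\times n$ matrix has norm above $\sqrt k+\sqrt n+u$ with probability at most $e^{-u^2/2}$.
- **F3.** If $\mathbb P(Z\in A)\ge Q(z)$, then $\mathbb P(\operatorname{dist}(Z,A)\le u)\ge Q(z-u)$.
- **F4.** The unit sphere of $\mathbb R^n$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$ for $\varepsilon\le1$. A sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **F5** (Talagrand 1996). Any random vector $Y$ can be coupled with $Z$ so that $\mathbb E|Y-Z|^2\le2\,\mathrm{KL}(\operatorname{law}Y\,\|\,\operatorname{law}Z)$.
- **F6** (Gordon's inequality; Thrampoulidis, Oymak, and Hassibi 2015). Let $\Psi\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, and $g'\in\mathbb R^n$ be independent and standard Gaussian. For a compact set $A$ of unit vectors and $c\in\mathbb R^m$,
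$$
\mathbb P\Big(\min_{u\in A}\{\langle u,c\rangle+|\Psi^\top u|\}<1\Big)\le2\,\mathbb P\Big(|g'|+\min_{u\in A}\langle u,c+g\rangle\le1\Big).
$$

Define $\eta(k)^2=k\log(e^2K/k)+K/T$, with the first term zero at $k=0$. This function is increasing and concave on $[0,K]$. Hence, under (1),
$$
\sum_tk_t\le K\quad\Longrightarrow\quad\sum_t\eta(k_t)^2\le K\log(e^3T)\le CK\log b. \tag{5}
$$

### A.2 Selection, control, and rounding lemmas

For a $T$-refresh method, let $P_t$ project onto the span of the vectors submitted through round $t$. Let $\mathcal H_t$ contain its random seed and all observations made before the columns in $S_t$ are revealed.

**Lemma 1 (Information revealed by selection).** *Assume (1).*

*(a) Given $\mathcal H_t$, the vectors $(I-P_t)\phi_i$ for $i\notin\bigcup_{j<t}S_j$ are independent standard Gaussians on $\ker P_t$.*

*(b) With probability at least $1-e^{-K/T}$, every round satisfies*
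$$
\|P_t\Phi_{S_t}\|\le\sqrt{2k_tb}+C\eta(k_t),\qquad k_t=|S_t|.
$$

*Proof.* Part (a) follows by induction. The new query directions are determined by the past. Querying them reveals one orthogonal component of each inactive column and leaves an independent Gaussian remainder. The set $S_t$ depends only on revealed data. Revealing its columns does not affect the other remainders.

For (b), put $n=\lfloor K/T^2\rfloor$ and build a $d\times Tn$ array $\Gamma$ in groups of $n$ columns. In round $t$, choose an orthonormal basis of the range of $P_t-P_{t-1}$. Record the coefficients of each inactive $\phi_i$ in row $i$ of group $t$. Fill the remaining entries of that group with fresh standard Gaussians.

By the induction above, each group is standard Gaussian given the earlier groups. So $\Gamma$ is a standard Gaussian matrix. Moreover, $\|P_t\Phi_{S_t}\|$ is at most the norm of the submatrix of $\Gamma$ with rows $S_t$.

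For $1\le k\le K$, apply F2 to every set of $k$ rows, with $u^2=2k\log(e^2d/k)+2K/T$. There are at most $(ed/k)^k$ such sets. The total failure probability is at most $\sum_{k\ge1}e^{-k-K/T}\le e^{-K/T}$. Finally, $\sqrt k+\sqrt{Tn}+u\le\sqrt{2kb}+C\eta(k)$. ∎

**Lemma 2 (Controlled Gaussian walks).** *Fix a schedule with $|s|=\sigma$ and a filtration $(\mathcal F_t)$. Let $a_t$ be $\mathcal F_{t-1}$-measurable with $|a_t|\le r_t$. Let $Z_t$ be standard Gaussian, $\mathcal F_t$-measurable, and independent of $\mathcal F_{t-1}$. Then $X=\sum_ts_t(a_t+Z_t)$ satisfies*
$$
\mathbb P\big(L(X)\le V(s,r)-G\sigma u\big)\le e^{-u^2/2}\qquad(u\ge0).
$$
*Also, $|V(s,r)-V(s,r')|\le G\sigma|r-r'|$.*

*Proof.* Expectations and minima preserve the Lipschitz constant, so every $U_t$ is $G$-Lipschitz. Let $X_t$ be the partial sums and put
$$
M_t=U_t(X_t)-\mathbb E[U_t(X_t)\mid\mathcal F_{t-1}].
$$
By (2), the conditional expectation is at least $U_{t-1}(X_{t-1})$. Therefore $L(X)\ge V(s,r)+\sum_tM_t$. Applying F1 conditionally in each round gives
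$$
\mathbb Ee^{v\sum_tM_t}\le e^{v^2G^2\sigma^2/2}\qquad(v\in\mathbb R). \tag{6}
$$
The tail bound follows. Changing $r_t$ to $r_t'$ changes the minimum in (2) by at most $Gs_t|r_t-r_t'|$. Summing and applying Cauchy–Schwarz proves the last claim. ∎

The next lemma removes any dependence on $m$. It uses the equal-norm argument of Schechtman (1989).

**Lemma 3 (Rounding at a fixed norm).** *Assume (1). With probability at least $1-e^{-K}$,*
$$
|L(\Phi w)-L(\Phi w')|\le CG\sigma\sqrt K
$$
*for all $w,w'$ supported in a common $K$-set with $|w|=|w'|=\sigma$ and $|w-w'|\le\sigma/\sqrt b$.*

*Proof.* For fixed vectors of equal norm, $A=\Phi(w+w')/2$ and $A'=\Phi(w-w')/2$ are independent. The difference $L(A+A')-L(A-A')$ is odd and $2G$-Lipschitz in $A'$. By F1, its absolute value exceeds $G|w-w'|u$ with probability at most $2e^{-u^2/2}$.

For each $K$-set $S$ and $j\ge0$, take a net $N_j(S)$ of the radius-$\sigma$ sphere in $\mathbb R^S$ with mesh $\sigma2^{-j}/\sqrt b$. Over all $S$, the number of pairs in $N_j(S)\times(N_j(S)\cup N_{j+1}(S))$ is at most $e^{CK(b+j)}$. With probability at least $1-e^{-K}$, all these pairs, at all levels, satisfy the increment bound with $u=C\sqrt{K(b+j)}$.

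Connect $w$ and $w'$ to their nearest points at successive levels, and connect the two level-zero points. By continuity, the total increment is at most
$$
CG\sigma\sum_{j\ge0}2^{-j}\sqrt{K(b+j)/b}\le CG\sigma\sqrt K.\qquad∎
$$

**Lemma 4 (One sign step).** *Assume (1). Fix a unit vector $e$, a block of at least $d/(4b)$ columns, and $1\le k\le K$. Let $S$ index the $k$ largest scores $|\langle\phi_i,e\rangle|$ in the block. Put*
$$
z=k^{-1/2}\sum_{i\in S}\operatorname{sgn}(\langle\phi_i,e\rangle)\phi_i,\qquad p=\langle z,e\rangle.
$$
*If $\zeta$ is an independent standard normal, then $Z=z-(p-\zeta)e$ is standard Gaussian. With $\tau^2=2b-4\log b$ and probability at least $1-2e^{-K/T}$,*
$$
p\ge\tau\sqrt k,\qquad |p-\sqrt{2kb}|\le C\eta(k).
$$

*Proof.* The components of the columns orthogonal to $e$ are independent of their inner products with $e$. This proves the first claim.

The expected number of scores above $\tau$ is at least $dQ(\tau)/(2b)\ge K\sqrt b/C\ge8K$. By F4, there are at least $K$ such scores except with probability $e^{-K}$. In that case, $p\ge\tau\sqrt k\ge\sqrt{2kb}-C\sqrt k$.

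Also, $p$ is a maximum of at most $(2ed/k)^k$ standard normals, one for each signed $k$-set. Thus $p^2\le2k\log(2ed/k)+2K/T$ except with probability $e^{-K/T}$. ∎

## B Optimal Loss with a Limited Number of Refreshes

**Theorem 1 (Value of $T$ refreshes).** *Let $L$ be $G$-Lipschitz and independent of the Gaussian matrix $\Phi$. Assume (1), fix $\sigma>0$, and put $\mathcal E=G\sigma\sqrt{K\log b}$.*

*(a) The output of every $T$-refresh method with budget $K$ satisfies*
$$
\mathbb P\big(|w|=\sigma\ \text{ and }\ L(\Phi w)<V_T(Kb)-C\mathcal E\big)\le4e^{-K/T}.
$$

*(b) With probability at least $1-4Te^{-K/T}$, Algorithm 1 satisfies $L(\Phi w)\le V_T(Kb)+C\mathcal E$.*

*Proof of (a).* Pad the last round so that exactly $K$ coordinates are activated. The final weights may depend on all rounds. We therefore fix them first and take a union bound afterwards.

A *pattern* consists of sizes $k_1,\dots,k_T$ summing to $K$ and a vector $v$ in a fixed $\sigma/\sqrt b$-net of the radius-$\sigma$ sphere of $\mathbb R^K$. By (1) and F4, the number of patterns is at most
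$$
(K+1)^T(3\sqrt b)^K\le e^{CK\log b}.
$$
Fix a pattern and split $v$ into consecutive pieces $v_t\in\mathbb R^{k_t}$. Put $s_t=|v_t|$ and $r_t=\sqrt{2k_tb}$. This schedule is feasible for $V_T(Kb)$.

Let $\xi_1,\dots,\xi_T$ be auxiliary independent standard Gaussian vectors, shared by all patterns. If $|S_t|=k_t$ and $s_t>0$, define
$$
z_t=\Phi_{S_t}v_t/s_t,\qquad Z_t=(I-P_t)z_t+P_t\xi_t,
$$
and let $a_t$ be the projection of $P_tz_t$ onto the ball of radius $r_t$. Otherwise put $a_t=0$ and $Z_t=\xi_t$.

Let $\mathcal F_{t-1}$ be generated by $\mathcal H_t$ and $\xi_1,\dots,\xi_{t-1}$, and let $\mathcal F_T$ contain all variables. The matrix $P_t\Phi$ is known from the gradients, so $a_t$ is $\mathcal F_{t-1}$-measurable. The vector $Z_t$ is $\mathcal F_t$-measurable. By Lemma 1(a), it is standard Gaussian and independent of $\mathcal F_{t-1}$.

Lemma 2 now applies to $X=\sum_ts_t(a_t+Z_t)$. Except with probability $e^{-K}$, every pattern satisfies
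$$
L(X)\ge V_T(Kb)-C\mathcal E. \tag{7}
$$

Given the run, $\sum_t|P_t\xi_t|^2$ is chi-squared with at most $K$ degrees of freedom. It is at most $CK$ except with probability $e^{-K}$. Assume this event and the events of Lemmas 1(b) and 3.

Suppose $|w|=\sigma$. Choose the pattern with the realized sizes whose vector is nearest to the active weights of $w$. Let $w'$ place $v_t$ on $S_t$. Cauchy–Schwarz and (5) give
$$
|\Phi w'-X|\le\sum_ts_t\big(C\eta(k_t)+|P_t\xi_t|\big)\le C\sigma\sqrt{K\log b}.
$$
Together with (7), this bounds $L(\Phi w')$ from below. Lemma 3 transfers the bound to $w$.

*Proof of (b).* Let $x_t$ be the output after round $t$, and let $a_t,e_t$ be the vectors used in that round. Block $I_t$ is independent of all earlier decisions. Applying Lemma 4 conditionally gives
$$
x_t=x_{t-1}+s_t(a_t+Z_t+\Delta_t),\qquad\Delta_t=(p_t-|a_t|-\zeta_t)e_t,
$$
where $Z_t$ is standard Gaussian and independent of the past. The choice of $k_t$ gives
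$$
\big(\sqrt{2k_tb}-|a_t|\big)^2\le\big|2k_tb-|a_t|^2\big|\le2Tb\le2K/T.
$$
By Lemma 4, (5), and a chi-squared bound on $\sum_t\zeta_t^2$, we have $\sum_t|\Delta_t|^2\le CK\log b$ except with probability $(2T+1)e^{-K/T}$.

Since $a_t$ minimizes (2), the variable
$$
M_t=U_t\big(x_{t-1}+s_t(a_t+Z_t)\big)-U_{t-1}(x_{t-1})
$$
has conditional mean zero. Its sum satisfies (6), so it is at most $G\sigma\sqrt{2K}$ except with probability $e^{-K}$. Telescoping yields
$$
L(x_T)\le V_T(Kb)+\sum_tM_t+G\sum_ts_t|\Delta_t|\le V_T(Kb)+C\mathcal E.\qquad∎
$$

## C Comparison with Best-Subset Selection

**Theorem 2 (Convergence to the best sparse update).** *Under the assumptions of Theorem 1, the following hold.*

*(a) With probability at least $1-2e^{-K}$, every $K$-sparse vector of norm $\sigma$ satisfies $L(\Phi w)\ge q(Kb)-C\mathcal E$.*

*(b) $V_T(Kb)\le q(Kb)+C\mathcal E+CG\sigma\sqrt{Kb}/T$.*

*Proof of (a).* Put $R=Kb$. The level-zero nets of Lemma 3 contain at most $e^{R'-K}$ points in total, where $R'=R+CK\log b$. Each point has output distributed as $\sigma Z$. Except with probability $e^{-K}$, all their losses are at least $q(R')$. Lemma 3 extends this to all admissible vectors, with error $CG\sigma\sqrt K$.

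Choose $0\le z\le z'$ with $Q(z)=e^{-R}$ and $Q(z')=e^{-R'}$. Since $(-\log Q)'(x)\ge x$, we have $z'-z\le\sqrt{2(R'-R)}$. By F3,
$$
q(R)\le q(R')+G\sigma(z'-z)\le q(R')+C\mathcal E.
$$

*Proof of (b).* Use the linear schedule $s_t=c(T+1-t)$, normalized so that $|s|=\sigma$. Then $c^2\le3\sigma^2/T^3$.

Let $(Y_1,\dots,Y_T)$ have the law of independent standard Gaussians conditioned on $L(\sum_ts_tY_t)\le q(R)$. Its relative entropy is at most $R$. Successively couple the conditional law of each $Y_t$ with a standard Gaussian $Z_t$, using F5. Then $Z_t$ is independent of the preceding pairs. The chain rule for relative entropy shows that $H_t=Y_t-Z_t$ satisfies $\mathbb E\sum_t|H_t|^2\le2R$.

The correction $H_t$ may depend on $Z_t$, so we apply it one round late. Set $a_1=0$ and $a_{t+1}=H_t$. Then
$$
X=\sum_ts_t(a_t+Z_t)=\sum_ts_tY_t-c\sum_tH_t.
$$
By Markov's inequality, $\sum_t|H_t|^2\le2R+1$ with probability at least $1/(2R+1)$. On this event,
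$$
L(X)\le q(R)+G\sigma\sqrt{3(2R+1)}/T. \tag{8}
$$

On the same event, the vector $(\lceil|a_t|\rceil)_t$ takes at most $(2R)^T$ values. Hence some deterministic $r$, with $|r|\le\sqrt{2R+1}+\sqrt T$, occurs together with (8) with probability at least $(3R)^{-T-1}$.

Project each $a_t$ onto the ball of radius $r_t$. This leaves the walk unchanged on that joint event. Lemma 2 therefore implies
$$
V(s,r)\le q(R)+G\sigma\Big(\sqrt{3(2R+1)}/T+\sqrt{2(T+1)\log(3R)}\Big).
$$
The last square root is at most $C\sqrt K$, because $R\le d$ and $T\log d\le K$. Shrinking $r$ to norm at most $\sqrt{2R}$ costs at most $G\sigma(1+\sqrt T)$ by Lemma 2. ∎

## D Least Squares and DynSignSparseSGD

DynSignSparseSGD partitions the coordinates into blocks of sizes $d_j$. At each iteration, it selects the $\max\{1,\lfloor\rho d_j\rfloor\}$ largest gradient magnitudes in every block. It moves those coordinates by $-\lambda_t$ times their gradient signs. Coordinates may be selected repeatedly. We use this rule with full-batch gradients and a decreasing $\lambda_t$.

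**Theorem 3 (Least-squares law).** *Assume (4), fix $T$, and let $y$ be deterministic with $|y|^2=m$. Suppose $K\le m$ and $Kb/m\to\beta\in(0,\infty)$. Put*
$$
\alpha^2=2\beta/T,\qquad\theta=(1+\alpha^2)^{-1},\qquad D_T=\theta^T.
$$

*(a) Every $T$-refresh method with budget $K$ has $|y-\Phi w|^2/m\ge D_T-o_{\mathbb P}(1)$.*

*(b) Run $T$ iterations of DynSignSparseSGD on $|y-\Phi w|^2/2$ from zero. Use blocks of size at least $d/b$, density $\rho=K/(Td)$, and steps $\lambda_t=\alpha\theta^{(t+1)/2}/\sqrt k$, where $k$ is the total number selected per iteration. Then $|y-\Phi w_T|^2/m\to D_T$ in probability.*

*Proof.* The assumptions imply (1), $b\sim B$, $K\asymp m/b$, and $K\log b=o(m)$. Also, $\|\Phi\|\le3\sqrt d$ with probability tending to one.

**Lower bound.** Take $L_c(x)=|cy-x|$ for $c\ge0$ and any feasible schedule with $|s|=1$. Write $h=cy-x-s_ta$, where $|a|\le r_t$. F1 and Cauchy–Schwarz give
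$$
\mathbb E|h-s_tZ|\ge\sqrt{|h|^2+s_t^2m}-s_t
\ge\max\Big\{\frac{|cy-x|}{\sqrt{1+r_t^2/m}},\ s_t\sqrt m\Big\}-s_t. \tag{9}
$$
Put $\pi_t=\prod_{j>t}(1+r_j^2/m)^{-1/2}$. Backward induction with the first term of the maximum gives
$$
U_t(x)\ge\pi_t|cy-x|-\sum_{j>t}s_j.
$$
Some round has $s_t\ge T^{-1/2}$. Using the second term in (9) at that round, and $U_0(0)\ge\inf U_{t-1}$, gives another lower bound. Together they yield
$$
V(s,r)\ge\pi_0\sqrt m\max\{c,T^{-1/2}\}-\sqrt T. \tag{10}
$$
By the arithmetic–geometric mean inequality, $\pi_0^2\ge(1+2Kb/(mT))^{-T}\to D_T$.

The case $w=0$ is immediate. Otherwise, apply Theorem 1(a) to $\hat w=w/|w|$ for every $c\in\{0,1/m,\dots,d\}$. The total failure probability is at most $4(dm+1)e^{-K/T}\to0$. By (10) and continuity, simultaneously for $0\le c\le d$,
$$
|cy-\Phi\hat w|\ge\sqrt m\Big(\sqrt{D_T}-o(1)\Big)\max\{c,T^{-1/2}\}.
$$
If $|w|\ge1/d$, take $c=1/|w|$ and divide by $c$. If $|w|<1/d$, then $|\Phi w|\le1$. This proves (a).

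**Uniform estimates for the upper bound.** F2 and a union bound give
$$
\max_{|S|\le K}\|\Phi_S\|=O(\sqrt m) \tag{11}
$$
with probability tending to one.

Fix $\varepsilon\in(0,1)$. For a fixed unit vector, the expected number of scores above $(1-\varepsilon)\sqrt{2b}+1$ in any block is eventually at least $Ke^{\varepsilon b}$. A net of the unit sphere with mesh $\sqrt{K/d}/3$ has $e^{O(Kb^2)}$ points. By F4, with probability tending to one, every block has at least $2K$ such scores for every net point.

Moving by one mesh length changes at most $K$ scores by more than one, since $\|\Phi\|^2\le9d$. Let $\varepsilon$ decrease sufficiently slowly. Then every block has at least $K$ scores above some $\tau=(1-o(1))\sqrt{2b}$, simultaneously for all unit vectors.

**Evolution of the residual.** We have $kT\le K$ and $k\sim K/T$. Thus the algorithm is a $T$-refresh method, and $k\tau^2\sim\alpha^2m$. Let $h_t=y-\Phi w_t$, and let $A_t$ be the coordinates activated so far. We prove by induction that
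$$
|h_t|^2=\theta^tm+o_{\mathbb P}(m),\qquad|\Phi_{A_t}^\top h_t|=o_{\mathbb P}(m). \tag{12}
$$
Both statements hold at $t=0$. Vector remainders below are measured in Euclidean norm.

Put $e=h_{t-1}/|h_{t-1}|$. Every coordinate selected in round $t$ has score at least $\tau$. Hence the number selected again is at most
$$
|\Phi_{A_{t-1}}^\top e|^2/\tau^2=o_{\mathbb P}(k).
$$
Let $v$ be the unit vector of signs of $\langle\phi_i,e\rangle$ on the new set $S_t$. Put $z=\Phi_{S_t}v$ and $\gamma_t=\lambda_t\sqrt k$. By (11),
$$
h_t=h_{t-1}-\gamma_tz+o_{\mathbb P}(\sqrt m).
$$

The score bound gives $\langle e,\Phi_{S_t}v\rangle\ge(1-o_{\mathbb P}(1))\alpha\sqrt m$. Lemma 1(b) gives $\|P_t\Phi_{S_t}\|\le(1+o(1))\alpha\sqrt m$. Since $P_te=e$, these two inequalities force
$$
P_tz=\alpha\sqrt m\,e+o_{\mathbb P}(\sqrt m),\qquad
\Phi_{S_t}^\top e=\alpha\sqrt m\,v+o_{\mathbb P}(\sqrt m). \tag{13}
$$
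By Lemma 1(a), $\nu=(I-P_t)z$ is conditionally standard Gaussian on a space of dimension at least $m-T$. It is orthogonal to $h_{t-1}$. Using $1-\alpha^2\theta=\theta$, we obtain
$$
h_t=\theta h_{t-1}-\gamma_t\nu+o_{\mathbb P}(\sqrt m). \tag{14}
$$
Therefore $|h_t|^2/m\to\theta^{t+1}(1+\alpha^2)=\theta^t$.

It remains to prove the second part of (12). The old columns are $\mathcal H_t$-measurable, so
$$
\mathbb E\big[|\Phi_{A_{t-1}}^\top\nu|^2\mid\mathcal H_t\big]\le K\|\Phi_{A_{t-1}}\|^2=o_{\mathbb P}(m^2).
$$
Together with (11), (14), and the induction hypothesis, this handles $A_{t-1}$.

For the new columns, put $W=(I-P_t)\Phi_{S_t}$. Given $\mathcal H_t$, the matrix $W(I-vv^\top)$ is independent of $\nu=Wv$. Hence
$$
\Phi_{S_t}^\top\nu=W^\top\nu=|\nu|^2v+O_{\mathbb P}(\sqrt{km})=mv+o_{\mathbb P}(m).
$$
Equations (11), (13), and (14) now give
$$
\Phi_{S_t}^\top h_t=\big(\alpha\theta^{(t+1)/2}-\gamma_t\big)mv+o_{\mathbb P}(m)=o_{\mathbb P}(m).
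$$
This closes the induction and proves (b). ∎

## E Binary Interpolation

Fix labels $y_j\in\{-1,1\}$. An update *interpolates* if $y_j(\Phi w)_j>0$ for every $j$. By row symmetry, we may take all labels equal to one. Positive and negative parts of vectors are taken coordinatewise.

**Theorem 4 (Iterated-logarithm law).** *Assume (4).*

*(a) Fix $T$ and $\delta\in(0,1)$. Some $T$-refresh method with budget $(1+\delta)(m/B)\log^{(T)}B$ interpolates with probability tending to one. With $1-\delta$ in place of $1+\delta$, every such method succeeds with probability tending to zero.*

*(b) A budget $O(m/B)$ suffices with $T=\log^*B-1$. Conversely, for every constant $C_1$ there is $C_2$ such that every method with budget $C_1m/B$ and $T\le\log^*B-C_2$ succeeds with probability tending to zero.*

*The upper bounds use $T$ sign steps followed by real-valued training of $\lceil m/B\rceil$ further coordinates. These are included in the budget and need no additional refresh.*

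*Proof.* **Lower bounds.** Put $E=Kb/m$. Enlarging $C_1$ if necessary, both cases satisfy (1), $b\sim B$, and $1\le E\le2\log b$ eventually. Take $L(x)=|x_-|$ and $\sigma=1$.

Fix a feasible schedule and run its optimal walk from (2). Then $V(s,r)=\mathbb E|X_-|$ and $|a_t|^2\le2Em$. Define
$$
J_t=\{j:\ a_{i,j}+Z_{i,j}\le-1\text{ for every }i\le t\}.
$$
On $J_T$, we have $X_j\le-\sum_ts_t\le-1$. Thus $V(s,r)\ge\mathbb E\sqrt{|J_T|}$. Set
$$
p_1=\tfrac12Q(1+\sqrt{2E}),\qquad
p_{t+1}=\tfrac{p_t}4\,Q\big(1+2\sqrt{E/p_t}\big).
$$

The function $u\mapsto Q(1+\sqrt u)$ is convex and decreasing. Jensen's inequality gives $\mathbb E|J_1|\ge2p_1m$. If $|J_t|\ge p_tm$, at least $p_tm/2$ of its elements have $a_{t+1,j}^2\le4E/p_t$. In that case, $|J_{t+1}|$ is conditionally a sum of independent indicators with mean at least $2p_{t+1}m$. By F4,
$$
\mathbb P(|J_T|\ge p_Tm)\ge1-Te^{-p_Tm/4}. \tag{15}
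$$

The bound $Q(x)\ge\varphi(x+1)$ gives
$$
1/p_1\le e^{E+7\sqrt E},\qquad1/p_{t+1}\le e^{11E/p_t}.
$$
For $n_t=22E/p_t$, it follows that $n_1\le e^{E+11\sqrt E}$ and $n_{t+1}\le n_te^{n_t/2}\le e^{n_t}$. Consequently, $p_T\ge(\log b)^3/b$ whenever
$$
E+11\sqrt E\le\log^{(T)}\big(b/(\log b)^3\big). \tag{16}
$$

Under (16), equation (15) eventually gives
$$
V_T(Kb)\ge\tfrac12\sqrt{m(\log b)^3/b}.
$$
This dominates $\mathcal E=\sqrt{K\log b}\le\sqrt{2m(\log b)^2/b}$. A normalized interpolating update has loss zero, so Theorem 1(a) rules it out with probability tending to one.

In (a), $E=(1-\delta+o(1))\log^{(T)}B$, so (16) holds eventually. In (b), $E$ is bounded, while the right side of (16) is at least $\log^{(T+1)}B$. A sufficiently large $C_2$ therefore ensures (16).

**Sign steps.** Fix $\varepsilon\in(0,1]$. Put $\ell_{T+1}=B$ and $\ell_t=\log\ell_{t+1}$, so that $\ell_1=\log^{(T)}B\ge1$ in both upper bounds. Define
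$$
\Lambda_t=1+\sqrt{2(1+\varepsilon)\ell_t}\le3\sqrt{\ell_t},\qquad
s_1=1,\qquad s_{t+1}=s_t/\Lambda_{t+1}.
$$
Take $T+1$ disjoint blocks of size $\lfloor d/(T+1)\rfloor$ and put $\tau^2=2B-4\log B$. Starting from $x_0=0$, round $t$ computes
$$
c_t=(\Lambda_t\mathbf1-x_{t-1}/s_t)_+,\qquad
k_t=\big\lceil(|c_t|+m^{1/4})^2/\tau^2\big\rceil.
$$
The vector $c_t$ is a negative squared-hinge gradient, up to scaling. Take a top-$k_t$ sign step of norm $s_t$ in block $t$, with direction $e_t=c_t/|c_t|$. If $c_t=0$, use $e_t=\mathbf1/\sqrt m$. Abort if the budget is exceeded.

Apply Lemma 4 with $m$ in place of $K$. With probability tending to one, every completed round has a sign vector whose image is $Z_t+\kappa_te_t$ with $\kappa_t\ge\tau\sqrt{k_t}-m^{1/4}\ge|c_t|$. Since $e_t\ge0$, this gives
$$
x_t\ge s_t(\Lambda_t\mathbf1+Z_t)
$$
coordinatewise.

A standard normal $\zeta$ satisfies $\mathbb E(\zeta-u)_+^2\le e^{-u^2/2}$ for $u\ge0$. Also, $m\ell_{t+1}^{-1-\varepsilon}\ge\sqrt m$ by (4). F1 therefore gives, simultaneously for all rounds with probability tending to one,
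$$
|(\mathbf1-x_t/s_t)_+|\le2\sqrt{m\ell_{t+1}^{-1-\varepsilon}}. \tag{17}
$$
Thus $|c_1|^2=m\Lambda_1^2$, and $|c_t|^2\le36m\ell_t^{-\varepsilon}$ for $2\le t\le T$. Because $\ell_{t+1}=e^{\ell_t}$, the sum $\sum_t\ell_t^{-\varepsilon}$ is bounded by a constant depending only on $\varepsilon$. Hence
$$
\sum_tk_t+\lceil m/B\rceil
\le(1+o(1))\frac mB\Big((1+\varepsilon)\ell_1+C\sqrt{\ell_1}+C_\varepsilon\Big). \tag{18}
$$
For fixed $T$, we have $\ell_1\to\infty$, and $\varepsilon=\delta/2$ gives the budget in (a). For $T=\log^*B-1$, we have $\ell_1\le e$, and $\varepsilon=1$ gives the budget in (b). The same estimates apply to partial sums, so the method does not abort on these events.

**Final correction.** In round $T$, also activate $\lceil m/B\rceil$ fixed coordinates of the unused block. Their matrix $\Psi$ is independent of $c=\Lambda_Tx_T/s_T$. It suffices to find $v$ with $c+\Psi v>0$.

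If no $v$ in the unit ball works, the minimax theorem gives a unit vector $u\ge0$ with $\langle u,c\rangle+|\Psi^\top u|\le0$. By F6, this has conditional probability at most
$$
2\,\mathbb P\big(|g'|\le1+|(c+g)_-|\big).
$$
Here $|g'|=(1+o_{\mathbb P}(1))\sqrt{m/B}$. On the other hand, (17) gives
$$
|(c+g)_-|\le\Lambda_T|(\mathbf1-x_T/s_T)_+|+|(\Lambda_T\mathbf1+g)_-|
=O_{\mathbb P}\Big(\sqrt{mB^{-1-\varepsilon}\log B}\Big).
$$
The failure probability tends to zero. Assigning the weights $s_Tv/\Lambda_T$ to these coordinates completes the interpolation. ∎

The order $m/B$ in (b) is optimal even with unrestricted selection. By Cover's counting theorem, $K$-sparse classifiers with $K\le m$ realize at most $2(ed/K)^K(em/K)^K$ labelings. This is $e^{o(m)}$ when $K=o(m/B)$. By row symmetry, any fixed labeling is then realizable with probability tending to zero.
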